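# Local Search for the Maximum Entropy Sampling Problem: A Short Proof of the Performance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy sampling problem (MESP) asks for an $s\times s$ principal submatrix of largest determinant in an $n\times n$ covariance matrix. Li and Xie showed that local search solves it within an additive error of $s\min\{\log s,\log(n-s-n/s+2)\}$ in the log-determinant. Their proof uses Lagrangian duality and rank-one updates of pseudoinverses. We give a short proof that uses neither. The value of a local optimum, the total value of its neighbors toward a global optimum, and the optimal value are three coefficients of a polynomial with negative real roots. The guarantee follows from the arithmetic–geometric mean inequality for these roots. The proof covers singular matrices and gives the sharper bound $r\log r$, where $r=\min\{s,n-s\}$. We also recover Li and Xie's bound relative to the continuous relaxation and their guarantee for randomized sampling.

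**Key words:** Maximum Entropy Sampling Problem; Local Search Algorithm; Exchange Inequality; Real-Rooted Polynomial.

## 1. Introduction

Given $n$ jointly Gaussian random variables, the maximum entropy sampling problem (MESP) selects the $s$ variables whose joint entropy is largest (Shewry and Wynn 1987). Let $\mathbf C\succeq0$ be the covariance matrix, let $d$ be its rank, and suppose that $1\le s\le d$. With $f(U):=\det(\mathbf C_{U,U})$, the problem reads

$$
\text{(MESP)}\qquad z^*:=\max\{\log f(U):\ U\subseteq[n],\ |U|=s\}.
$$

MESP is NP-hard (Ko et al. 1995). A standard heuristic is local search, which starts from a size-$s$ set of positive determinant and swaps one index at a time for as long as the determinant increases. Li and Xie (2020, theorem 7) proved that its output $S$ satisfies

$$
\log f(S)\ \ge\ z^*-s\min\Big\{\log s,\ \log\Big(n-s-\frac ns+2\Big)\Big\}. \tag{1}
$$

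We take (1) as the main theorem of their paper, and our purpose is to prove it simply. Their other principal guarantee for MESP, which concerns a sampling algorithm, is treated in Section 3.

### 1.1. Relevant Literature

Three lines of work bear on the proof.

**Dual Certificates.** Li and Xie (2020) derive a Lagrangian dual of MESP, computing the conjugate of a spectral function by majorization. They then establish eight identities for rank-one updates of singular matrices, use these to turn local optimality into a dual feasible solution, and optimize its multipliers and scale. For $\mathbf C\succ0$, Li et al. (2024, theorem 14) apply the same construction to the complementary problem as well, and obtain the bound $r\log r$ with $r=\min\{s,n-s\}$. This duality argument is the only earlier proof of (1) in full generality that we know.

**Maximum-Volume Submatrices.** When $s=d$, the bound $s\log s$ follows from Cramer's rule and Hadamard's inequality (see Goreinov et al. 2010). That argument writes $\mathbf C$ as a Gram matrix and needs the selected vectors to span all the others, which fails when $s<d$.

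**Stable Polynomials.** The zero-free property in Lemma 1 below, and its method of proof, are standard in the theory of hyperbolic and stable polynomials (Gårding 1959, Choe et al. 2004, Borcea et al. 2009). The work closest to ours in method is Anari et al. (2021); see also Anari and Vuong (2021). They derive exchange inequalities by comparing coefficients of univariate stable polynomials. For real stable generating polynomials, Anari et al. (2021) obtain the local search bound $2\log(s!)$, which is weaker than (1) for $s\ge3$. Our choice of polynomial compares the local and global optima in one step, and it gives a constant that is sharp for infinitely many $r$.

**Table 1.** Approximation Bounds for Local Search

| Source | Setting | Method | Bound on $z^*-\log f(S)$ |
|---|---|---|---|
| Goreinov et al. (2010) | $s=d$ | Hadamard's inequality | $s\log s$ |
| Li and Xie (2020) | $\mathbf C\succeq0$ | Duality | $s\min\{\log s,\log(n-s-n/s+2)\}$ |
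| Anari et al. (2021) | Real stable polynomials | Approximate exchange | $2\log(s!)$ |
| Li et al. (2024) | $\mathbf C\succ0$ | Duality, complementation | $r\log r$ |
| This paper | $\mathbf C\succeq0$ | Means of roots | $r\log r$ |

### 1.2. Summary of Contributions

(i) We prove (1), in a stronger form, directly from the principal minors of $\mathbf C$. The proof involves no factorization of $\mathbf C$, no relaxation or dual problem, and no formula for the effect of a swap.

(ii) The same method bounds the gap between a local optimum and the continuous relaxation. Thus this by-product of the duality proof is retained.

(iii) We give a self-contained proof of the sampling guarantee. Here the outline is that of Li and Xie, and only one ingredient is simplified.

Beyond basic linear algebra, the proof of (1) uses two classical facts. One is the arithmetic–geometric mean (AM–GM) inequality. The other is the Gauss–Lucas theorem: the zeros of the derivative of a nonconstant complex polynomial lie in the convex hull of the zeros of that polynomial.

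*Organization:* Section 2 contains the whole proof of (1) and a tightness example. Section 3 treats the relaxation and the sampling algorithm, and Section 4 offers closing remarks.

*Notation:* We write $[n]:=\{1,\dots,n\}$, $r:=\min\{s,n-s\}$, and $S-i+j:=(S\setminus\{i\})\cup\{j\}$. For a vector $\mathbf x$, we put $\mathbf x^J:=\prod_{i\in J}x_i$ and $E_k(\mathbf x):=\sum_{|J|=k}\mathbf x^J$. The conjugate transpose of $\mathbf u$ is $\mathbf u^{\mathsf H}$. By convention, $f(\emptyset)=1$, $0^0=1$, and $0\log0=0$.

## 2. Local Search Algorithm and its Approximation Bound

For $\gamma\ge1$, call a size-$s$ set $S$ *$\gamma$-locally optimal* if $f(S)>0$ and

$$
f(S-i+j)\le\gamma f(S)\qquad\text{for all } i\in S,\ j\in[n]\setminus S.
$$

The output of local search is $1$-locally optimal. The variant that accepts only improvements by a factor greater than $1+\theta$ returns a $(1+\theta)$-locally optimal set. We use nothing else about either algorithm.

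### 2.1. An Exchange Inequality

We first show that certain weighted sums of principal minors cannot vanish.

**Lemma 1.** *Let $\mathbf C\succ0$ and $K\subseteq W\subseteq[n]$, and let $a_i$, $i\in K$, be complex numbers with positive real parts. Then for every integer $0\le k\le|K|$,*

$$
\sum_{J\subseteq K,\ |J|=k}\mathbf a^Jf(W\setminus J)\ne0 .
$$

*Proof.* Let $\mathbf D$ be the diagonal matrix indexed by $W$, with entries $a_i$ on $K$ and $0$ elsewhere. By multilinearity of the determinant,

$$
q(\zeta):=\det(\mathbf C_{W,W}+\zeta\mathbf D)=\sum_{J\subseteq K}\zeta^{|J|}\,\mathbf a^Jf(W\setminus J).
$$

Thus $q$ has degree $|K|$, and the sum in the lemma equals $q^{(k)}(0)/k!$.

If $q(\zeta)=0$, then $(\mathbf C_{W,W}+\zeta\mathbf D)\mathbf u=\mathbf 0$ for some $\mathbf u\ne\mathbf 0$, so

$$
0<\mathbf u^{\mathsf H}\mathbf C_{W,W}\mathbf u=-\zeta\sum_{i\in K}a_i|u_i|^2 .
$$

The last sum is nonzero, so it has positive real part, and therefore $\operatorname{Re}\zeta<0$. By the Gauss–Lucas theorem, applied $k$ times, every zero of $q^{(k)}$ also has negative real part. Hence $q^{(k)}(0)\neq0$. $\square$

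The next inequality bounds the value of any set $T$ by the values of the swaps that lead from $S$ toward $T$.

**Lemma 2.** *Let $\mathbf C\succeq0$, and let $S,T\subseteq[n]$ be size-$s$ sets with $m:=|T\setminus S|\ge1$. Then*

$$
f(S)^{m-1}f(T)\le\Big(\frac{\sigma}{m}\Big)^m,\qquad\text{where }\ \sigma:=\sum_{i\in S\setminus T}\ \sum_{j\in T\setminus S}f(S-i+j).
$$

*Proof.* Both sides are continuous in $\mathbf C$. Replacing $\mathbf C$ by $\mathbf C+\epsilon\mathbf I$ and letting $\epsilon\downarrow0$, we may assume that $\mathbf C\succ0$. Define

$$
p(t):=\sum_{\substack{S\cap T\subseteq U\subseteq S\cup T\\ |U|=s}}f(U)\,t^{|U\setminus S|}.
$$

This polynomial has degree $m$, constant term $f(S)$, linear coefficient $\sigma$, and leading coefficient $f(T)$.

Every complex $t\notin(-\infty,0]$ equals $w^2$ for some $w$ with $\operatorname{Re}w>0$. Apply Lemma 1 with $W=S\cup T$, $K=W\setminus(S\cap T)$, $k=m$, and

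$$
a_i=w\ \text{ for } i\in S\setminus T,\qquad a_i=1/w\ \text{ for } i\in T\setminus S.
$$

The sets $U=W\setminus J$ are exactly those appearing in $p$. If $|U\setminus S|=\ell$, then $J$ has $\ell$ elements in $S\setminus T$ and $m-\ell$ in $T\setminus S$, so $\mathbf a^J=w^{-m}t^\ell$. The lemma therefore gives $w^{-m}p(t)\ne0$.

Since also $p(0)>0$, all roots of $p$ are negative real numbers. Hence $p(t)=f(S)\prod_{\ell\in[m]}(1+\rho_\ell t)$ with every $\rho_\ell>0$. By the AM–GM inequality,

$$
\frac{f(T)}{f(S)}=\prod_{\ell\in[m]}\rho_\ell\le\Big(\frac1m\sum_{\ell\in[m]}\rho_\ell\Big)^m=\Big(\frac{\sigma}{m f(S)}\Big)^m. \qquad\square
$$

### 2.2. Analysis of the Algorithm

The guarantee now follows by counting the terms of $\sigma$. Put

$$
B_\gamma:=1+\frac rs(\gamma s-1)=\min\Big\{\gamma s,\ \gamma(n-s)-\frac ns+2\Big\}.
$$

The two entries of the minimum correspond to $r=s$ and $r=n-s$.

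**Theorem 1.** *Let $\mathbf C\succeq0$. Every $\gamma$-locally optimal set $S$ satisfies*

$$
z^*-\log f(S)\ \le\ r\log(\gamma r)\ \le\ s\log B_\gamma .
$$

*In particular, taking $\gamma=1$ gives (1).*

*Proof.* Let $T$ be optimal and let $m=|T\setminus S|$, so that $m\le r$. If $m=0$, the first inequality is trivial. Otherwise, $\sigma$ has $m^2$ terms, each at most $\gamma f(S)$, and Lemma 2 gives

$$
f(T)/f(S)\le(\gamma m)^m\le(\gamma r)^r .
$$

For the second inequality, apply AM–GM to $r$ copies of $\gamma s$ and $s-r$ copies of $1$. Their mean is $B_\gamma$, so $(\gamma r)^r\le(\gamma s)^r\le B_\gamma^s$. $\square$

This completes the proof of the main theorem. Two remarks relate it to earlier statements.

(i) With $\gamma=1+\theta$, the bound $s\log B_\gamma$ is the approximation bound in corollary 2 of Li and Xie (2020).

(ii) With $\gamma=1$, the bound $r\log r$ is that of Li et al. (2024), here without the assumption that $\mathbf C$ is nonsingular.

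A standard construction, familiar from the study of maximum-volume submatrices, shows that little is lost in the analysis.

**Proposition 1.** *For all $1\le s<n$, some instance has a $1$-locally optimal set $S$ with $z^*-\log f(S)\ge r\log(r/2)$. If a Hadamard matrix of order $r$ exists, some instance has such a set with $z^*-\log f(S)=r\log r$.*

*Proof.* Take $\mathbf H\in[-1,1]^{r\times r}$. Let $\mathbf v_1,\dots,\mathbf v_s$ be the standard basis of $\mathbb R^s$, let $\mathbf v_{s+1},\dots,\mathbf v_{s+r}$ be the columns of $\mathbf H$ with $s-r$ zeros appended, and let $\mathbf v_j=\mathbf 0$ for $s+r<j\le n$. Let $\mathbf C$ be their Gram matrix and let $S=[s]$.

Then $f(S)=1$ and $f(S-i+j)=(\mathbf v_j)_i^2\le1$, so $S$ is $1$-locally optimal. On the other hand, $f(\{r+1,\dots,r+s\})=\det(\mathbf H)^2$.

For a Hadamard matrix this value is $r^r$, which matches Theorem 1. For general $r$, take the scaled Hartley matrix $H_{jk}=\cos(2\pi jk/r-\pi/4)$. The product-to-sum formula gives $\mathbf H\mathbf H^\top=(r/2)\mathbf I$, so the value is $(r/2)^r$. $\square$

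## 3. Extension to the Continuous Relaxation and the Sampling Algorithm

This section is not needed for Theorem 1. It recovers the guarantees of Li and Xie (2020) that refer to their relaxation.

### 3.1. The Continuous Relaxation

Write $\mathbf C=\mathbf V^\top\mathbf V$ with $\mathbf V\in\mathbb R^{d\times n}$, and let $\mathbb D:=\{\mathbf x\in[0,1]^n:\sum_ix_i=s\}$. For $\mathbf x\in\mathbb D$, let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\mathbf V\operatorname{Diag}(\mathbf x)\mathbf V^\top$. Let $h$ be the smallest integer in $\{0,\dots,s-1\}$ such that

$$
\lambda_{h+1}\le\nu:=\frac1{s-h}\sum_{i>h}\lambda_i .
$$

Such an integer exists because $h=s-1$ qualifies. The relaxation, whose objective is due to Nikolov (2015), is

$$
\text{(PC)}\qquad z^{PC}:=\sup_{\mathbf x\in\mathbb D}\Gamma(\mathbf x),\qquad\Gamma(\mathbf x):=\log\big(\lambda_1\cdots\lambda_h\,\nu^{s-h}\big).
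$$

Li and Xie identify $z^{PC}$ with the value of their Lagrangian dual, a fact we do not use. We compare $\Gamma$ with the polynomial

$$
g(\mathbf x):=\sum_{|U|=s}f(U)\,\mathbf x^U=E_s(\boldsymbol\lambda).
$$

The second equality holds because $g(\mathbf x)$ is the sum of the $s\times s$ principal minors of $\mathbf C\operatorname{Diag}(\mathbf x)$, and this matrix has the same nonzero eigenvalues as $\mathbf V\operatorname{Diag}(\mathbf x)\mathbf V^\top$.

Nikolov (2015) proved the following comparison using Schur concavity. Double counting suffices.

**Lemma 3.** *For $\mathbf x\in\mathbb D$ we have $\exp\Gamma(\mathbf x)\le g(\mathbf x)$, with equality if $\mathbf x$ is binary. Consequently, $z^{PC}\ge z^*$.*

*Proof.* The inequality is trivial if $\nu=0$. Otherwise, the numbers $y_i=\lambda_i/\nu$, $i>h$, lie in $[0,1]$ and sum to $\ell:=s-h$. For $0\le j<\ell$,

$$
(j+1)E_{j+1}(\mathbf y)=\sum_{|J|=j}\mathbf y^J\sum_{i\notin J}y_i\ \ge\ (\ell-j)E_j(\mathbf y).
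$$

By induction, $E_j(\mathbf y)\ge\binom{\ell}{j}$ for $j\le\ell$, so $E_\ell(\mathbf y)\ge1$. Keeping only the terms of $E_s(\boldsymbol\lambda)$ that use all the indices $1,\dots,h$, we obtain

$$
g(\mathbf x)\ge\lambda_1\cdots\lambda_h\,\nu^\ell E_\ell(\mathbf y)\ge\exp\Gamma(\mathbf x).
$$

If $\mathbf x$ is the indicator vector of a size-$s$ set $U$, then $\lambda_i=0$ for $i>s$. Thus $\nu$ is the mean of $\lambda_{h+1},\dots,\lambda_s$ and is at least their maximum, so they all equal $\nu$. Hence $\exp\Gamma(\mathbf x)=\lambda_1\cdots\lambda_s=g(\mathbf x)=f(U)$. $\square$

The next bound is obtained by Li and Xie within their proof of (1).

**Theorem 2.** *Every $\gamma$-locally optimal set $S$ satisfies $z^{PC}\le\log f(S)+s\log B_\gamma$.*

*Proof.* We first prove a special case of the inequality of Gårding (1959): for $\mathbf x,\mathbf y\in\mathbb R^n_+$,

$$
g(\mathbf y)^{s-1}g(\mathbf x)\le\Big(\frac1s\,\mathbf x^\top\nabla g(\mathbf y)\Big)^s. \tag{2}
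$$

By continuity, assume that $\mathbf C\succ0$ and that $\mathbf x,\mathbf y$ have positive entries. If $\operatorname{Re}w>0$, the numbers $a_i=(y_i/w+x_iw)^{-1}$ have positive real parts. Lemma 1 with $W=K=[n]$ and $k=n-s$ gives

$$
\mathbf a^{[n]}\,w^{-s}\,g(\mathbf y+w^2\mathbf x)\ne0 .
$$

So the degree-$s$ polynomial $t\mapsto g(\mathbf y+t\mathbf x)$ has only negative real roots. Its constant, linear, and leading coefficients are $g(\mathbf y)$, $\mathbf x^\top\nabla g(\mathbf y)$, and $g(\mathbf x)$. As in Lemma 2, AM–GM yields (2).

Now let $\mathbf y$ be the indicator vector of $S$, so that $g(\mathbf y)=f(S)$. For $j\in S$ we have $\partial_jg(\mathbf y)=f(S)$. For $j\notin S$ we have $\partial_jg(\mathbf y)=\sum_{i\in S}f(S-i+j)\le\gamma sf(S)$. Every $\mathbf x\in\mathbb D$ satisfies $\mu:=\sum_{j\notin S}x_j\le r$, so

$$
\mathbf x^\top\nabla g(\mathbf y)\le(s-\mu+\gamma s\mu)f(S)\le sB_\gamma f(S).
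$$

By (2), $g(\mathbf x)\le B_\gamma^sf(S)$. Lemma 3 finishes the proof. $\square$

### 3.2. Sampling Algorithm

With Lemma 3 in hand, theorem 5 of Li and Xie (2020) follows by their own argument.

**Theorem 3.** *Let $\hat{\mathbf x}\in\mathbb D$ satisfy $\Gamma(\hat{\mathbf x})\ge z^{PC}-\alpha$, where $\alpha\ge0$. Draw a size-$s$ set $\tilde S$ with $\mathbb P[\tilde S=U]=\hat{\mathbf x}^U/E_s(\hat{\mathbf x})$. Then*

$$
\log\mathbb E[f(\tilde S)]\ge z^*-s\log s-\log\binom ns+s\log n-\alpha .
$$

*Proof.* The distribution is well defined because $\hat{\mathbf x}$ has at least $s$ positive entries, and $\mathbb E[f(\tilde S)]=g(\hat{\mathbf x})/E_s(\hat{\mathbf x})$. By Lemma 3, the numerator is at least $\exp(z^*-\alpha)$. Maclaurin's inequality states that $E_s(\mathbf x)\le\binom ns\big(\frac1n\sum_ix_i\big)^s$ for $\mathbf x\in\mathbb R^n_+$. Hence the denominator is at most $\binom ns(s/n)^s$. Taking logarithms gives the result. $\square$

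## 4. Conclusion

The local search guarantee for MESP is the AM–GM inequality for one polynomial, which groups the sets between a local and a global optimum by their distance from the former. This argument handles singular covariance matrices, approximate local optima, and both terms of the minimum in (1) together. The resulting bound $r\log r$ is attained whenever a Hadamard matrix of order $r$ exists. For other $r$, the results here determine the worst case to within $r\log2$.
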